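\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={5.6in,8.6in}]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vxi}{{\boldsymbol{\xi}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\opnorm}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\hsnorm}[1]{\Vert #1\Vert_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Cumulants and tail expansions of polynomials\\ under a Bernstein moment assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a comparison theorem for the cumulants of all orders of a polynomial in independent centered variables whose squares satisfy a Bernstein condition. It suffices to bound the effect of each coordinate on the cumulants in one reference family, which is Gaussian if the variables are symmetric. The constants depend only on the degree.
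For quadratic forms in symmetric variables we obtain cumulant bounds of Gaussian type, with the operator norm and, off the diagonal, the true variance. Without symmetry the operator norm is replaced by its geometric mean with the Frobenius norm, and this is sharp.
For symmetric variables of unit variance we deduce Cram\'er--Petrov tail expansions for multilinear forms of every degree, in the largest range that their flattening norms can guarantee, and for polynomial traces of Wigner matrices with zero diagonal, in a range that is optimal for monomials of degree at least three.
\end{abstract}

\section{Cumulants of a polynomial of subgaussian random variables}

In this note $\vxi=(\xi_1,\dots,\xi_n)^T$ has independent centered coordinates with variances $\sigma_i^2$, and $F$ is a real polynomial in $n$ variables. Our subject is the tail of
\[
F(\vxi)-\E F(\vxi).
\]
We write $\kappa_k(Y)$ for the $k$-th cumulant of $Y$, $\bar\Phi$ for the standard normal tail, and $D_s=\diag(s_1,\dots,s_n)$ for a vector $s$. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise. We work under the following condition of Bellec \cite{bellec}, imposed for $p\ge2$.

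\begin{assumption}[Bernstein condition on the squares]\label{h:moment}
There is $K>0$ such that for all $i$ and all integers $p\ge 2$,
\[
\E\xi_i^{2p}\le \tfrac12\,p!\,\sigma_i^2K^{2(p-1)}.
\]
\end{assumption}

The case $p=2$ gives $\sigma_i\le K$.

\begin{example}
The condition holds if $|\xi_i|\le K$. If $\sigma_i=1$ and $\E\exp(\xi_i^2/M^2)\le2$, it holds with $K^2=2M^4$. Multiplying $\xi_i$ by an independent Bernoulli variable does not change $K$, so sparse subgaussian variables are covered uniformly in the sparsity.
\end{example}

\begin{prop}[Bellec \cite{bellec}]\label{prop:bellec}
Under Assumption~\ref{h:moment}, for every real matrix $A$ and $x>0$,
\[
\P\Big(\vxi^TA\vxi-\E[\vxi^TA\vxi]>CK\hsnorm{AD_\sigma}\sqrt x+CK^2\opnorm{A}x\Big)\le e^{-x}.
\]
\end{prop}

The purpose of this refinement of the Hanson--Wright inequality is to bring the bound closer to the one for Gaussian variables with the same variances. The variance term has also been improved for sparse vectors \cite{zhou,dai}, and sharp constants are known for strictly subgaussian variables of unit variance \cite{tilting}. All these results are upper bounds. To determine the tail itself, one can use cumulants. We say that $Y$ satisfies $\mathcal S(\Delta)$ if $\Var Y>0$ and
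\[
|\kappa_k(Y)|\le k!\,(\Var Y)^{k/2}\Delta^{2-k}\qquad\text{for }3\le k\le\Delta^2 .
\]

\begin{prop}[Rudzkis, Saulis and Statulevi\v cius]\label{prop:rss}
If $Y$ satisfies $\mathcal S(\Delta)$ with $\Delta\ge C$, then for $0\le x\le c\Delta$,
\begin{equation}\label{eq:cramer}
\P\big(Y-\E Y\ge x\sqrt{\Var Y}\big)=e^{\Lambda(x)}\,\bar\Phi(x)\Big(1+O\Big(\frac{1+x}{\Delta}\Big)\Big),
\qquad |\Lambda(x)|\le \frac{Cx^3}{\Delta}.
\end{equation}
Here $\Lambda$ is the Cram\'er--Petrov series built from the cumulants of order at most $s$, where $s$ is the largest even integer not exceeding $\Delta^2/18$.
\end{prop}

This is \cite[Theorem 2.2]{djs}, applied with $\Delta/6$ in place of $\Delta$.

The difficulty is to verify $\mathcal S(\Delta)$. For Gaussian variables a cumulant is a sum over pairings. For other laws it is a signed sum over all partitions, and these are too numerous to be estimated one by one. The bounds of \cite[Theorem 5.1]{saulis} involve sums of absolute values of the coefficients, such as $\max_i\sum_j|a_{ij}|$, and the general bound of \cite{isaev} involves sums of worst-case mixed differences. The goal of this note is to show that, for symmetric variables, the Gaussian computation is the only one needed, whatever the polynomial. Without symmetry it is enough to add third cumulants.

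Let $g_i$ be standard normal and let $\eta_i$ be copies of a variable $\eta$ with finite moments, all independent. For $z=(z_1,\dots,z_n)$ with $z_i=(s_i,t_i)\in[0,1]^2$, define
\[
X_i(z)=K(\sqrt{s_i}\,g_i+t_i\eta_i),\qquad \gamma_j(z)=\kappa_j\big(F(X(z))\big).
\]
Each $\gamma_j$ is a polynomial in $z$, and only the moments of $\eta$ enter it. We therefore allow $\eta$ to be a formal variable, that is, an arbitrary real sequence of moments with $\E\eta^0=1$. Let $z^i$ be $z$ with $z_i$ set to zero, and let $\delta_if(z)=f(z)-f(z^i)$. Finally, let $\bS$ be a random subset of $\{1,\dots,n\}$ that contains each $i$ independently with probability $\sigma_i^2/K^2$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{h:moment} hold, let $F$ have degree at most $d$, and let $k\ge2$. Take any $\eta$ with $\E\eta^3=1$; if all $\xi_i$ are symmetric, one may take $\eta=0$ instead. Let $H>0$ and $0\le b_i(S)\le H$ for $i\in S\subset\{1,\dots,n\}$. Assume that for all such $i,S$ and all $z\in([0,1]^2)^n$ vanishing outside $S$,
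\begin{equation}\label{eq:hyp}
|\delta_i\gamma_1(z)|\le b_i(S),\qquad
|\delta_i\gamma_j(z)|\le j!\,b_i(S)^2H^{j-2}\quad(2\le j\le k).
\end{equation}
Then
\[
|\kappa_k(F(\vxi))|\le (k-2)!\,(5\cdot83^d)^k\,v\,H^{k-2},
\qquad v=\E\sum_{i\in\bS}b_i(\bS)^2 .
\]
\end{thm}

No factorial is lost, and nothing depends on $n$. A bound on $\gamma_k$ alone could not replace \eqref{eq:hyp}, as $F(x)=x_1$ shows.

The proof writes $\xi_i$ as a formal mixture of the variables $X_i(z)$ over complex $z$. For symmetric laws this is related to the random walk representation of spin systems \cite{bfs}. The coordinates are then integrated one at a time. The argument behind Bohr's theorem on power series \cite{bohr} shows that each integration is a contraction, although its weights are complex, so that no loss accumulates.

We first apply the theorem to quadratic forms. For a symmetric matrix $A$ let
\[
v_A=2\sum_{i\ne j}a_{ij}^2\sigma_i^2\sigma_j^2+K^2\sum_ia_{ii}^2\sigma_i^2 .
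\]
Then $\Var(\vxi^TA\vxi)\le v_A\le2K^2\hsnorm{AD_\sigma}^2$, and the first inequality is an equality if $A$ is diagonal-free.

\begin{thm}[Quadratic forms]\label{thm:quad}
Let Assumption~\ref{h:moment} hold and let $A\ne0$ be a real symmetric matrix. Set
\[
H_A=\begin{cases}K^2\opnorm{A}&\text{if all $\xi_i$ are symmetric},\\[2pt]
K^2\sqrt{\opnorm{A}\hsnorm{A}}&\text{otherwise}.\end{cases}
\]
Then for all $k\ge2$,
\begin{equation}\label{eq:quad}
|\kappa_k(\vxi^TA\vxi)|\le k!\,C^kv_AH_A^{k-2}.
\end{equation}
In particular, $\E\exp(\lambda\vxi^TA\vxi)\ne0$ for complex $|\lambda|\le c/H_A$. If the variance $V$ of $\vxi^TA\vxi$ is positive, then $\mathcal S(\Delta)$ holds with $\Delta=cV^{3/2}/(v_AH_A)$.
\end{thm}

For diagonal-free $A$ and symmetric variables of unit variance, $\Delta$ has the order of $\hsnorm{A}/\opnorm{A}$. Up to constants depending on $K$, the expansion \eqref{eq:cramer} then covers the whole region where the variance term of Proposition~\ref{prop:bellec} dominates. Fang and Koike \cite[Theorem 3.4]{fang} obtained a normal approximation with relative error up to the cube root of this range, for bounded variables that need not be symmetric. Zero-free regions for Rademacher variables are given in \cite{barvinok} under bounds on absolute values of the couplings, and in \cite{bencs} for Gaussian random couplings.

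\begin{example}[The second value of $H_A$ is sharp]
Let $\xi_0$ be Rademacher, and let $\xi_1,\dots,\xi_m$ be centered with values $(1\pm\sqrt5)/2$, so that $\xi_j^2=1+\xi_j$. The form
\[
Q=\sum_{j=1}^m\xi_j^2+m^{-1/2}\xi_0\sum_{j=1}^m\xi_j
=m+(1+m^{-1/2}\xi_0)\sum_{j=1}^m\xi_j
\]
has $1\le\opnorm{A}\le3/2$ and $\hsnorm{A}^2=m+1/2$. With $\psi(u)=\log\E e^{u\xi_1}$,
\[
2\,\E e^{\lambda(Q-m)}=e^{m\psi(\lambda(1+m^{-1/2}))}+e^{m\psi(\lambda(1-m^{-1/2}))}.
\]
For $\lambda=wm^{-1/4}$ the difference of the two exponents tends to $2w^2$, locally uniformly in $w\in\mathbb C$. By Hurwitz's theorem, for large $m$ it equals $\pi\sqrt{-1}$ at some $|w|\le2$. The cumulant series thus has radius of convergence at most $2m^{-1/4}$, and \eqref{eq:quad} forces $H_A\ge cm^{1/4}$.
\end{example}

We turn to higher degrees. For a symmetric array $T$ of order $d$, let $\hsnorm{T}$ be its Euclidean norm. Let $\opnorm{T}$ be the largest operator norm of $T$ viewed as an $n^r\times n^{d-r}$ matrix, $1\le r\le d-1$.

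\begin{thm}[Multilinear forms]\label{thm:multi}
Let Assumption~\ref{h:moment} hold and let $d\ge3$. Let $T\ne0$ be a real symmetric array that vanishes whenever two indices coincide, and let $Y=\sum T_{i_1\dots i_d}\xi_{i_1}\cdots\xi_{i_d}$. Set $\alpha=d/2-1$ if all $\xi_i$ are symmetric, and $\alpha=2d/3-1$ otherwise. Then for $k\ge3$, with $C$ depending only on $d$,
\begin{equation}\label{eq:multi}
|\kappa_k(Y)|\le k!\,\Var(Y)\Big[CK^d\Big(k^\alpha\opnorm{T}+\sqrt{\opnorm{T}\hsnorm{T}}\Big)\Big]^{k-2}.
\end{equation}
If all $\sigma_i=1$ and $\varepsilon=\opnorm{T}/\hsnorm{T}$, then $\mathcal S(\Delta)$ holds with $\Delta=c\,\varepsilon^{-1/(2\alpha+1)}$, where $c$ depends only on $d,K$.
\end{thm}

For symmetric variables the range is $\varepsilon^{-1/(d-1)}$, and no larger order in $\varepsilon$ is possible. Indeed, let $Y$ be $m^{-1/2}$ times a sum of $m$ independent products of $d$ independent standard normals. Then $\varepsilon\asymp m^{-1/2}$. A single summand gives $\log\P(Y\ge x)\ge-C_d(x\sqrt m)^{2/d}$ for $x\ge1$, which is $o(x^2)$ when $x\gg m^{1/(2d-2)}$. We do not know whether the range for non-symmetric variables is optimal.

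To compare with earlier work, let $\chi\ge\varepsilon^2$ be the largest Euclidean norm of a proper contraction of $T/\hsnorm{T}$ with itself. For symmetric variables our range is at least of order $\chi^{-1/(2d-2)}$. For Gaussian variables, the cumulant bounds of Schulte and Th\"ale \cite{schulte} give the range $\chi^{-a_d/(d-1)}$ with $a_d<1/2$. For subgaussian variables, \cite[Theorem 3.3]{fang} has the exponent $1/(2d+1)$ in a fourth-moment analogue of $\chi$. Within its range the error term of \cite{fang} can be smaller than ours, and that paper also has a Gaussian result in terms of finer norms.

The last application concerns a polynomial that is far from multilinear.

\begin{thm}[Wigner matrices]\label{thm:wigner}
Let $W$ be a symmetric $N\times N$ matrix with zero diagonal and entries $\xi_{ab}/\sqrt N$ for $a<b$. Assume that the $\xi_{ab}$ are independent and symmetric, have unit variance and satisfy Assumption~\ref{h:moment}. Let $p$ be a real polynomial of degree $d\ge3$, let $N\ge d$, and let $Y=\tr p(W)$. Then, with constants depending only on $p$ and $K$,
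\begin{equation}\label{eq:wigner}
|\kappa_k(Y)|\le k!\,C^kN^{2-k}(1+k/N)^{(d/2-1)(k-2)}\qquad(k\ge2),
\end{equation}
and $\mathcal S(\Delta)$ holds with $\Delta=cN^{d/(2d-2)}$. If $p(u)=u^d$, then also
\begin{equation}\label{eq:wigner-lower}
\P\big(Y-\E Y\ge x\sqrt{\Var Y}\big)\ge\exp(-CNx^{2/d})\qquad(1\le x\le cN^{d/2}).
\end{equation}
\end{thm}

Thus, for every such entry law, the logarithm of the tail of $\tr W^d$ is $-(1+o(1))x^2/2$ when $1\ll x\ll N^{d/(2d-2)}$, and is $o(x^2)$ when $N^{d/(2d-2)}\ll x\ll N^{d/2}$. Large deviations of traces on the scale $N$ were studied in \cite{augeri}. For triangle counts in the random graph $G(N,m)$, the analogous transition at $N^{3/4}$ is studied in \cite{neeman,alvarado}.

\section{Proof of Theorem~\ref{thm:main}}

Replacing $F$ by $F(K\,\cdot)$, we assume that $K=1$. Put $\rho_i=\sigma_i^2\le1$. We first construct functionals that turn the moments of $X_i(z)$ into those of $\xi_i$.

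Let $\mathbb D_R=\{(s,t)\in\mathbb C^2:|s|,|t|\le R\}$. A function is called holomorphic on a compact set if it is so in a neighborhood of that set. For $f=\sum f_{p,q}s^pt^q$ holomorphic on $\mathbb D_{10}$, define
\[
L_if=\sum_{p\ge0}(m_pf_{p,0}+m_p'f_{p,3}),\qquad
m_p=\frac{2^pp!}{(2p)!}\E\xi_i^{2p},\quad
m_p'=\frac{6\cdot2^pp!}{(2p+3)!}\E\xi_i^{2p+3}.
\]
The formal moment generating function of $X_i(z)$ is $e^{s_iu^2/2}\,\E e^{ut_i\eta}$. In it, the coefficient of $s_i^p$ is $u^{2p}/(2^pp!)$, and that of $s_i^pt_i^3$ is $u^{2p+3}\E\eta^3/(6\cdot2^pp!)$. Since $\E\xi_i=0$, both choices of $\eta$ in the theorem give
\begin{equation}\label{eq:moments}
L_i\big(\E X_i(z)^q\big)=\E\xi_i^q\qquad\text{for all }q\ge0 .
\end{equation}
We have $m_0=1$, and $0\le m_p\le\rho_i2^p/\binom{2p}{p}\le\rho_i$ for $p\ge1$. By the Cauchy--Schwarz inequality $|\E\xi_i^{2p+3}|\le\rho_i(p+2)!$, which gives $|m_p'|\le2\rho_i$. Cauchy's estimates and $1/9+2/900<1/8$ now yield
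\begin{equation}\label{eq:small}
L_i1=1,\qquad |L_ih|\le\frac{\rho_i}{8}\sup_{\mathbb D_{10}}|h|\quad\text{whenever }h(0)=0 .
\end{equation}
Hence Lemma~\ref{lem:tilt} applies to $L_i$.

For a function $f$ of $z$, let $\|f\|_S$ be the supremum of $|f|$ over those $z\in\mathbb D_{20}^n$ that vanish outside $S$. Set $b_i(S)=0$ for $i\notin S$, and $M=83^d$. Since $\gamma_j$ has degree at most $dj$, Lemma~\ref{lem:growth} and \eqref{eq:hyp} give
\begin{equation}\label{eq:complex}
\|\delta_i\gamma_1\|_S\le Mb_i(S),\qquad
\|\delta_i\gamma_j\|_S\le j!\,M^jb_i(S)^2H^{j-2}\quad(2\le j\le k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=1/(2MH)$. For complex $|\lambda|\le r$, define
\[
P_0(z)=\sum_{j=1}^k\frac{\lambda^j}{j!}\gamma_j(z).
\]
By \eqref{eq:complex} and $b_i(S)\le H$, we have $\|\delta_iP_0\|_S\le b_i(S)/H$. We integrate the coordinates in turn by setting
\[
P_m(z)=P_{m-1}(z^m)+\log L_m\big(e^{\delta_mP_{m-1}}\big),
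\]
where $L_m$ acts on $z_m$ and the logarithm is principal. Thus $P_m$ does not depend on $z_1,\dots,z_m$, and $e^{P_m}=L_me^{P_{m-1}}$.

For a function $\varphi$ of $S$, write $\mathcal A_m\varphi(S)=(1-\rho_m)\varphi(S\setminus\{m\})+\rho_m\varphi(S\cup\{m\})$. We claim that $P_m$ is well defined, is holomorphic in $(\lambda,z)$, and satisfies
\begin{equation}\label{eq:induction}
\|\delta_iP_m\|_S\le H^{-1}\mathcal A_m\cdots\mathcal A_1b_i(S)\le1\qquad(i>m).
\end{equation}
Assume this for $m-1$. Then $|\delta_mP_{m-1}|\le1$, so $P_m$ is well defined and holomorphic by Lemma~\ref{lem:tilt}. Fix $i>m$ and all coordinates other than $z_m$. For $0\le\theta\le1$, consider the function of $z_m$
\[
U_\theta=(1-\theta)P_{m-1}(z^i)+\theta P_{m-1}(z),
\]
and put $u_\theta=U_\theta-U_\theta(0)$. Then $|u_\theta|\le1$ on $\mathbb D_{20}$. Differentiating $U_\theta(0)+\log L_m(e^{u_\theta})$ in $\theta$ gives, in the notation of Lemma~\ref{lem:tilt},
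\[
\delta_iP_m=\int_0^1L_m^{u_\theta}(\delta_iP_{m-1})\,d\theta .
\]
By \eqref{eq:contraction}, $\|\delta_iP_m\|_S\le\mathcal A_m\|\delta_iP_{m-1}\|_S$. This proves the claim.

Next we follow the second derivative in $\lambda$. With primes denoting derivatives in $\lambda$, and $u=\delta_mP_{m-1}$,
\[
P_m''=L_m^u(P_{m-1}'')+L_m^u\big((P_{m-1}')^2\big)-\big(L_m^uP_{m-1}'\big)^2 .
\]
Apply \eqref{eq:contraction} and \eqref{eq:variance}, and average over $\bS$. Since $\|\delta_mf\|_S=0$ for $m\notin S$, we obtain
\begin{equation}\label{eq:second}
\E\|P_m''\|_\bS\le\E\|P_{m-1}''\|_\bS+\E\|\delta_mP_{m-1}'\|_\bS^2 .
\end{equation}
Let $|\lambda|\le r/2$. By Cauchy's estimate, \eqref{eq:induction} and Jensen's inequality, the last term is at most
\[
4(rH)^{-2}\,\E b_m(\bS)^2=16M^2\,\E b_m(\bS)^2 .
\]
For $j\ge2$ we have $\gamma_j(0)=0$, and so $\|\gamma_j\|_S\le\sum_{i\in S}\|\delta_i\gamma_j\|_S$. By \eqref{eq:complex},
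\[
\E\|P_0''\|_\bS\le M^2v\sum_{j\ge2}j(j-1)4^{2-j}\le5M^2v .
\]
Summing \eqref{eq:second} over $m$, we get $|P_n''|\le21M^2v$ for $|\lambda|\le r/2$.

For $j\le k$, the coefficient of $\lambda^j$ in $e^{P_0}$ is $\E F(X(z))^j/j!$. The functionals $L_i$ are continuous, so by \eqref{eq:moments} and independence, the same coefficient in $e^{P_n}=L_n\cdots L_1e^{P_0}$ is $\E F(\vxi)^j/j!$. Hence $\kappa_k(F(\vxi))$ is the $k$-th derivative of $P_n$ at $\lambda=0$. Cauchy's estimate for $P_n''$ gives
\[
|\kappa_k(F(\vxi))|\le(k-2)!\,21M^2v\,(4MH)^{k-2}\le(k-2)!\,(5M)^kvH^{k-2}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:quad}, \ref{thm:multi} and \ref{thm:wigner}}

Let $\eta_*$ be the formal variable whose third cumulant is $1$ and whose other cumulants vanish. Then $\E\eta_*^3=1$. For a symmetric array $T$ of order $d\ge2$ and $i\in S$, put
\[
r_i(S)^2=\sum_{i_2,\dots,i_d\in S}T_{ii_2\dots i_d}^2\le\opnorm{T}^2 .
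\]
In the first two proofs we assume, by scaling, that $K=1$.

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Write $Q=\vxi^TA\vxi$, take $T=A$, and normalize $\opnorm{A}=1$.

\emph{Symmetric variables.} Take $\eta=0$. Then $\gamma_j=2^{j-1}(j-1)!\,\tr(D_sA)^j$. Hence $|\delta_i\gamma_1|\le|a_{ii}|\le r_i(S)$, and for $j\ge2$,
\[
|\partial_{s_i}\gamma_j|=2^{j-1}j!\,\big|[A(D_sA)^{j-1}]_{ii}\big|\le2^{j-1}j!\,r_i(S)^2 .
\]
Thus \eqref{eq:hyp} holds with $b_i(S)=\sqrt2\,r_i(S)$ and $H=2$. As $v\le2v_A$, this proves \eqref{eq:quad}.

\emph{A bound on the Laplace transform.} Let $Z(\lambda)=\E e^{\lambda(Q-\E Q)}$. It is holomorphic for $|\lambda|<1$, since $|Q|\le\sum\xi_i^2$. We claim that, with or without symmetry,
\begin{equation}\label{eq:mgf}
|Z(\lambda)|\le\exp(C|\lambda|^2v_A)\qquad(|\lambda|\le c).
\end{equation}
It suffices to treat real $\lambda$. For symmetric variables, sum the cumulant series. In general, separate the diagonal part of $A$ from its off-diagonal part $A_0$ by the Cauchy--Schwarz inequality. Let $\tilde\vxi$ be $\vxi$ with independent random signs, and let $\tilde\vxi'$ be an independent copy. The diagonal part of $Q$ is unchanged when $\vxi$ is replaced by $\tilde\vxi$. Decoupling and symmetrization \cite[Chapter 6]{vershynin} give
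\[
\E\exp(\lambda\vxi^TA_0\vxi)\le\E\exp(16\lambda\tilde\vxi^TA_0\tilde\vxi').
\]
The right side involves a quadratic form in $2n$ symmetric variables, and $\opnorm{A_0}\le2$. So \eqref{eq:mgf} follows from the symmetric case.

If $Z$ has no zero in $|\lambda|<R\le c$, then \eqref{eq:mgf} bounds the real part of $\log Z$ there. Carath\'eodory's coefficient inequality gives
\begin{equation}\label{eq:caratheodory}
|\kappa_k(Q)|R^k/k!\le CR^2v_A\qquad(k\ge2).
\end{equation}

\emph{General variables.} Let $f=\hsnorm{A}\ge1$. By \eqref{eq:caratheodory}, it suffices to show that $Z$ has no zero in $|\lambda|<c/\sqrt f$.

Put $J=\lceil f^{3/2}\rceil+1$ and take $\eta=\eta_*$. For $2\le j\le J$ we have $j^{1/3}\le2\sqrt f$, so Lemma~\ref{lem:diagram} gives $|\delta_i\gamma_j|\le j!\,C^jr_i(S)^2f^{j/2}$. Also $|\delta_i\gamma_1|\le r_i(S)$. We apply Theorem~\ref{thm:main} with $b_i(S)=C\sqrt f\,r_i(S)$ and $H=C\sqrt f$, for which $v\le C^2f^3$. It yields an absolute constant $C_1\ge1$ such that
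\begin{equation}\label{eq:low}
|\kappa_k(Q)|/k!\le f^2(C_1\sqrt f)^k\qquad(2\le k\le J).
\end{equation}

Suppose that the zero of $Z$ nearest to the origin has modulus $R$, and that $\tau=C_1\sqrt f\,R$ is below a small absolute constant. Since $v_A\le2f^2$, \eqref{eq:caratheodory} and \eqref{eq:low} give
\[
|\kappa_k(Q)|R^k/k!\le\min(Cf,\,f^2\tau^k)\le Cf^{3/2}\tau^{k/2}\qquad(2\le k\le J).
\]
Let $\phi(\lambda)=\sum_{k=2}^J\kappa_k(Q)\lambda^k/k!$. For small $\tau$, the last display and \eqref{eq:mgf} show that $|\phi|\le J/4$ and $|Z|\le e^{J/4}$ on $|\lambda|\le eR$. The function $Z-e^\phi$ vanishes to order $J+1$ at the origin. By Schwarz's lemma, on $|\lambda|=R$,
\[
|Z-e^\phi|\le2e^{J/4}e^{-J-1}<e^{-J/4}\le|e^\phi| .
\]
So $Z$ has no zero on this circle, a contradiction. This proves \eqref{eq:quad}.

The last two assertions follow from the convergence of the cumulant series and from $V\le v_A$.
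\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Take $\eta=0$ for symmetric variables and $\eta=\eta_*$ otherwise. Then $\gamma_1=0$. Let $h=k^\alpha\opnorm{T}+(\opnorm{T}\hsnorm{T})^{1/2}$. For $2\le j\le k$ and $0\le2\ell\le j-2$,
\[
j^{\alpha(j-2\ell)}\opnorm{T}^{j-2-\ell}\hsnorm{T}^\ell
=j^{2\alpha}\big(j^\alpha\opnorm{T}\big)^{j-2-2\ell}\big(\opnorm{T}\hsnorm{T}\big)^\ell\le C^jh^{j-2}.
\]
By Lemma~\ref{lem:diagram}, \eqref{eq:hyp} holds with $b_i(S)=Cr_i(S)$ and $H=Ch$. Moreover,
\[
v=C^2\sum T_{i_1\dots i_d}^2\sigma_{i_1}^2\cdots\sigma_{i_d}^2\le C^2\Var Y .
\]
This proves \eqref{eq:multi}.

For unit variances $\Var Y=d!\,\hsnorm{T}^2$. Let $D=\varepsilon^{-1/(2\alpha+1)}\ge1$. For $k\le D^2$ we have $k^\alpha\varepsilon\le1/D$, and $\sqrt\varepsilon\le1/D$ because $\alpha\ge1/2$. So \eqref{eq:multi} implies $\mathcal S(cD)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wigner}]
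Take $\eta=0$. Let $G$ be symmetric with zero diagonal and independent centered normal entries of variances $s_{ab}/N$, $a<b$. Then $\gamma_j$ is a linear combination, with coefficients of total size at most $C^j$, of joint cumulants
\[
\Psi(s)=\kappa(\tr G^{d_1},\dots,\tr G^{d_j}),\qquad d_1,\dots,d_j\le d .
\]
By Wick's formula, $\Psi$ is a sum over the pairings of the factors $G$ that connect all $j$ traces. It is a homogeneous polynomial in $s$ of degree at most $dj/2$ with nonnegative coefficients. Invariance under relabeling and Euler's identity give
\begin{equation}\label{eq:euler}
0\le\delta_{ab}\Psi(s)\le\partial_{s_{ab}}\Psi(\mathbf 1)\le\frac{dj}{N(N-1)}\Psi(\mathbf 1).
\end{equation}

By positivity, $\Psi(\mathbf 1)$ can only increase if we add a Gaussian diagonal. So let $G$ be a GOE matrix, with $\E G_{ab}G_{a'b'}=(1_{a=a',b=b'}+1_{a=b',b=a'})/N$. Every connected pairing contains $j-1$ pairs that join the traces along a tree. There are at most $j^{j-2}d^{2(j-1)}$ choices for these pairs. Contracting one of them turns $\tr(GU)\tr(GV)$ into $(\tr UV+\tr UV^T)/N$. After $j-1$ contractions each term is a single trace of length
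\[
q=d_1+\dots+d_j-2(j-1)\le(d-2)j+2 .
\]
All terms are nonnegative, so summing over all pairings of the remaining factors gives
\[
\Psi(\mathbf 1)\le j^{j-2}(2d^2/N)^{j-1}\,\E\tr G^q .
\]
(If $q<0$, there is no connected pairing.) The bound $\P(\opnorm{G}\ge2+u)\le2e^{-Nu^2/4}$ of \cite{davidson} implies $\E\tr G^q\le NC^q(1+q/N)^{q/2}$. Together with \eqref{eq:euler} and $(1+j/N)^{d-1}\le C^j$, this gives
\[
|\delta_{ab}\gamma_j|\le j!\,C^jN^{-j}(1+j/N)^{(d/2-1)(j-2)}\qquad(j\ge1).
\]
Thus \eqref{eq:hyp} holds with $b_{ab}(S)=C/N$ and $H=CN^{-1}(1+k/N)^{d/2-1}$. Since $v\le C^2$, we obtain \eqref{eq:wigner}.

The products of the $\xi_{ab}$ along the simple cycles of length $d$ are centered and orthonormal. There are $N(N-1)\cdots(N-d+1)/(2d)$ of them. Each has inner product $2d\,p_dN^{-d/2}$ with $Y$, where $p_d$ is the leading coefficient of $p$. Bessel's inequality gives $\Var Y\ge c$. For $k\le N^{d/(d-1)}$ we have $N^{-1}(1+k/N)^{d/2-1}\le CN^{-d/(2d-2)}$, and $\mathcal S(cN^{d/(2d-2)})$ follows.

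Finally, let $p(u)=u^d$. Write $\xi_{ab}$ as $|\xi_{ab}|$ times an independent sign. Condition on the event that the signs with $a<b\le m$ are all positive, which has probability at least $2^{-m^2}$. This does not decrease the expectation of any monomial of $\tr W^d$. H\"older's inequality gives $\E|\xi_{ab}|\ge1/K$, so the simple cycles in $\{1,\dots,m\}$ raise the mean by at least
\[
m(m-1)\cdots(m-d+1)K^{-d}N^{-d/2}.
\]
As $\Var Y\le C$, this exceeds $2x\sqrt{\Var Y}$ for $m=\lceil C\sqrt N x^{1/d}\rceil$, and $m\le N$ in the stated range. The conditional second moment of $Y-\E Y$ is at most $CN^d$. By the Paley--Zygmund inequality, the probability in \eqref{eq:wigner-lower} is at least $cN^{-d}2^{-m^2}$, which proves \eqref{eq:wigner-lower}.
\end{proof}

\section{Technical lemmas: holomorphic functions and diagrams}

The first lemma is a classical growth estimate of Bernstein--Walsh type.

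\begin{lemma}\label{lem:growth}
Let $f$ be a polynomial of total degree at most $m$ with $|f|\le1$ on $[0,1]^\nu$. Then $|f(w)|\le83^m$ for all $w\in\mathbb C^\nu$ with $\max_l|w_l|\le20$.
\end{lemma}

\begin{proof}
The map $u\mapsto(83u+\bar u/83)/2$ sends the unit disc onto an ellipse that contains the disc of radius $41$. Choose $|u_l|\le1$ with image $2w_l-1$. Let $q(\zeta)$ be the value of $f$ at the point with coordinates $1/2+(\zeta u_l+\bar u_l/\zeta)/4$. Then $|q|\le1$ on the unit circle and $q(83)=f(w)$. Apply the maximum principle to $\zeta^{-m}q(\zeta)$ outside the unit disc.
\end{proof}

The next lemma is the key to Theorem~\ref{thm:main}. It is essential that the two weights in \eqref{eq:contraction} add up to exactly one.

\begin{lemma}\label{lem:tilt}
Let $L$ be a linear functional satisfying \eqref{eq:small} with parameter $\rho\in[0,1]$. Let $u$ be holomorphic on $\mathbb D_{20}$, with $u(0)=0$ and $|u|\le1$. Then $|L(e^u)-1|\le1/4$. The functional $L^uf=L(fe^u)/L(e^u)$ satisfies, for $f$ holomorphic on $\mathbb D_{20}$,
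\begin{align}
|L^uf|&\le(1-\rho)|f(0)|+\rho\sup_{\mathbb D_{20}}|f|,\label{eq:contraction}\\
|L^u(f^2)-(L^uf)^2|&\le\rho\sup_{\mathbb D_{20}}|f-f(0)|^2.\label{eq:variance}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:small}, $|L(e^u)-1|\le(e-1)/8\le1/4$. Hence, if $h(0)=0$,
\begin{equation}\label{eq:half}
|L^uh|\le\frac43\cdot\frac{e\rho}{8}\sup_{\mathbb D_{10}}|h|\le\frac\rho2\sup_{\mathbb D_{10}}|h| .
\end{equation}
Since $L^u1=1$, the left side of \eqref{eq:variance} is unchanged when $f$ is replaced by $h=f-f(0)$. So \eqref{eq:variance} follows from \eqref{eq:half} applied to $h$ and $h^2$.

For \eqref{eq:contraction}, assume that $f$ is not constant and $\sup|f|=1$, and put $a=f(0)$. By Schwarz's lemma on complex lines through the origin, $w=(f-a)/(1-\bar af)$ satisfies $|w|\le1/2$ on $\mathbb D_{10}$. On that set
\[
|f-a|=\frac{|w|(1-|a|^2)}{|1+\bar aw|}\le2(1-|a|).
\]
Now \eqref{eq:half} gives $|L^uf|\le|a|+\rho(1-|a|)$.
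\end{proof}

The last lemma bounds the reference cumulants. The evaluation of a diagram as a product of operators follows Mingo and Speicher \cite{mingo}. We combine it with a count showing that diagrams with many leaves, which may have large values, are rare.

\begin{lemma}\label{lem:diagram}
Let $K=1$ and $F(x)=\sum T_{i_1\dots i_d}x_{i_1}\cdots x_{i_d}$, with $T\ne0$ symmetric and $d\ge2$. If $d\ge3$, assume that $T$ vanishes whenever two indices coincide. Let $(\eta,\alpha)$ be $(0,d/2-1)$ or $(\eta_*,2d/3-1)$. For $j\ge2$, $i\in S$ and $z\in([0,1]^2)^n$ vanishing outside $S$,
\[
|\delta_i\gamma_j(z)|\le j!\,C^jr_i(S)^2\max_\ell\ j^{\alpha(j-2\ell)}\opnorm{T}^{j-2-\ell}\hsnorm{T}^\ell ,
\]
where $C$ depends only on $d$. The maximum is over integers $\ell$ with $0\le2\ell\le j$ if $d=2$, and $0\le2\ell\le j-2$ if $d\ge3$.
\end{lemma}

\begin{proof}
\emph{Diagrams.} Take $j$ nodes with $d$ legs each. A diagram is a partition of the legs into cells of size $2$, or of sizes $2$ and $3$ if $\eta=\eta_*$. Its graph $\Gamma$ joins two distinct nodes when they have legs in a common cell. To compute the value of a diagram, give each cell a label $l\in\{1,\dots,n\}$, and a weight equal to $s_l$ for a pair and $t_l^3$ for a triple. Multiply these weights and the entries of $T$ read at the nodes, and sum over all labels.

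By the Leonov--Shiryaev formula \cite{leonov}, which is an algebraic identity, $\gamma_j(z)$ is the sum of the values of the diagrams with connected $\Gamma$. If $d\ge3$, we discard the diagrams in which a cell contains two legs of one node, as their value is zero.

Replace $z$ by $z^i$ in one cell at a time. This writes $\delta_i\gamma_j(z)$ as a sum over connected diagrams with a root cell, whose label is fixed to be $i$. All weights still lie in $[0,1]$ and vanish outside $S$. The root cell meets two distinct nodes. Choose two, $u$ and $u'$, by a fixed rule.

\emph{Leaves.} Decompose $\Gamma$ into blocks, that is, maximal $2$-connected subgraphs and bridges. Root the tree of blocks at the block containing the edge $uu'$. Let $B_1,\dots,B_\ell$ be the other blocks that have no descendants. Let $y_h$ be the cut vertex of $B_h$, and put $U_h=B_h\setminus\{y_h\}$ and $m_h=|U_h|$. The sets $U_h$ are disjoint and avoid $u,u'$. The nodes of a cell form a clique, so a cell that meets $U_h$ has all its nodes in $B_h$.

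If $d\ge3$, then $m_h\ge2$. Otherwise the single node of $U_h$ would use all $d$ legs of $y_h$, and these two nodes would be the whole graph. Hence $2\ell\le j-2$. If $d=2$, each node lies in at most two blocks. Then the $B_h$ are disjoint, and $2\ell\le j$.

\emph{The value of a rooted diagram.} Choose $x_h\in U_h$ for each $h$, and add a new vertex $\omega$ adjacent to $u,u',x_1,\dots,x_\ell$. After any node is deleted from $\Gamma$, every remaining component contains a neighbor of $\omega$. So the enlarged graph is $2$-connected. A $2$-connected graph can be ordered so that the ends of a given edge come first and last, and every other vertex has an earlier and a later neighbor \cite{lempel}. Using the edge $u\omega$, we get an order of the nodes in which every node other than $u,u',x_1,\dots,x_\ell$ has an earlier and a later neighbor in $\Gamma$.

Process the nodes in this order, keeping a vector indexed by the labels of the non-root cells that have both processed and unprocessed nodes. The weights act as contractions. A node acts as a linear operator. It sums over the labels of the cells that it closes, creates the labels of the cells that it opens, and is block-diagonal in all other labels. Its norm is bounded as follows.
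\begin{itemize}
\item If the node meets the root cell, the norm is at most $r_i(S)\le\opnorm{T}$.
\item If it is the middle one of the three nodes of a cell, each diagonal block has one index of $T$ fixed. The norm is then at most $\max_lr_l(S)\le\opnorm{T}$.
\item If neither case applies and the node has an earlier and a later neighbor, it both closes and opens a cell. It then acts as a flattening of $T$, with norm at most $\opnorm{T}$.
\item In all cases the norm is at most $\hsnorm{T}$. This includes a node with both legs in one non-root cell when $d=2$, which acts as the vector $(T_{ll})_l$.
\end{itemize}
The absolute value of the rooted diagram is therefore at most
\begin{equation}\label{eq:value}
r_i(S)^2\opnorm{T}^{j-2-\ell}\hsnorm{T}^\ell .
\end{equation}

\emph{The number of rooted diagrams with $\ell$ leaves.} Order the legs once and for all, and link each leg to the next leg of its cell, if there is one. The links determine the diagram. A union of cells with $e$ legs has at most $\beta e$ links, where $\beta=(\alpha+1)/d$ equals $1/2$ or $2/3$. Say that a cell, with its legs and links, has class $h$ if it meets $U_h$, and class $0$ if it meets none of these sets. We encode the diagram in three steps.

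First, record $j-1$ links that form a spanning tree of the nodes. There are at most $j^{j-2}d^{2(j-1)}\le j!\,C^j$ choices.

Second, record the pairs $(y_h,U_h)$, the class of each leg, the legs at which the other links start, and one leg of the root cell. The tree has degrees at most $2d$, and each $U_h$ is a union of branches of the tree at $y_h$. A leg can have class $h\ge1$ only if its node belongs to $B_h$. So this step has at most $C^j$ outcomes.

Third, record the other end of each link outside the tree. There are at most $d(m_h+1)$ choices in class $h\ge1$, and at most $dj$ in class $0$. Let $e_h$ be the number of legs of class $h$. Exactly $m_h$ tree links have class $h\ge1$; put $m_0=j-1-\sum_{h\ge1}m_h$. The number of other links of class $h$ is at most $c_h=\beta e_h-m_h$, and
\[
\sum_{h=0}^\ell c_h=\alpha j+1 .
\]
For $h\ge1$ we have $e_h\ge dm_h+1$, so $c_h\ge\alpha m_h+\beta\ge2\alpha$. The last inequality holds because $m_h\ge2$ if $d\ge3$, and $\beta\ge\alpha$ if $d=2$. As $m_h+1\le\min(j,2^{m_h})$, the number of outcomes of the third step is at most
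\[
C^jj^{c_0}\prod_{h=1}^\ell(m_h+1)^{c_h}
\le C^jj^{\alpha j+1-2\alpha\ell}\prod_{h=1}^\ell(m_h+1)^{2\alpha}
\le (C')^jj^{\alpha(j-2\ell)} .
\]
Multiplying the three counts by \eqref{eq:value} and summing over $\ell$ proves the lemma.
\end{proof}

\end{document}
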